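# Reasoning with finite sets, relations, reachability and cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the satisfiability of quantifier-free formulas over finite sets and finite binary relations. Bansal, Barrett, Reynolds and Tinelli gave a terminating, sound and complete calculus for sets with linear cardinality constraints, and proposed relations as a next step. We give such a calculus for a theory that adds binary relations with Boolean operations, converse, domain, restriction, image, functionality, reachability of a set, and cardinality. Cartesian products are also allowed, provided that no relation whose cardinality is used is connected to a product by equations between relations. There may be any number of reachability terms, over relations that overlap arbitrarily. The main new tool is an exchange of six edges that preserves the acyclicity of any number of overlapping forests at once. As a consequence, finite satisfiability is decidable for two-variable logic with counting and any number of forests or successor relations. The results concern decidability; we make no claim of efficiency.

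## 1. Introduction

Verification tools use SMT solvers to reason about the contents and sizes of data structures. Bansal et al. [BBRT18] support this with a calculus for a theory $\mathfrak T_S$ of finite sets with membership, Boolean operations and linear constraints on cardinalities. Their main theorem is that the calculus is terminating, sound and complete.

Specifications in languages such as Alloy, B and Z also use relations. They bound the number of entries in a table, declare a field injective, or require every object to be reachable from a root. Two difficulties then appear. First, cardinalities are no longer related linearly, since a relation between $S$ and $T$ has up to $|S|\cdot|T|$ pairs. Second, several linked structures may share edges, so repairing the connectivity of one can destroy that of another.

We overcome both difficulties for an extension $\mathfrak T_R$ of $\mathfrak T_S$, defined in Section 2.

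**Theorem 1.1.** *The calculus of Section 3 is effective, terminating, sound and complete for finite sets of flat $\mathfrak T_R$-constraints that satisfy Restriction 3.1. In particular, satisfiability is decidable for*

1. *all quantifier-free $\mathfrak T_R$-formulas without Cartesian products, and*
2. *all quantifier-free $\mathfrak T_R$-formulas in which cardinality is applied only to sets.*

Each of the two classes contains all quantifier-free $\mathfrak T_S$-formulas. Section 5 derives the consequence for two-variable logic. It also shows that satisfiability becomes undecidable if we drop the restriction, add composition, or add transitive closure as a relation-valued operator.

### 1.1. Related work

Decidability for sets with membership and cardinality is due to Zarba [Zar02]. Kuncak and Rinard [KR07] placed quantifier-free Boolean algebra with Presburger arithmetic in NP. Yessenov et al. [YPK10] added images under functions and relations, including some of higher arity, but their relations are not counted or iterated. A recent preprint [Pre26] treats certain images of products. Cantone and Ursino [CU26] decide Boolean set theory with products, without cardinalities. Meng et al. [MRTB17] give an SMT calculus for relations with join and transitive closure, and prove termination for a fragment without closure.

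The closest results concern $\mathrm C^2$, the two-variable logic with counting quantifiers. Its finite satisfiability problem is NEXPTIME-complete [PH05] and its spectra are semilinear [KT15]. Manuel [Man10] studied two-variable logic with two successor relations. Charatonik and Witkowski [CW16] and Charatonik et al. [CGPW18] decided finite satisfiability of $\mathrm C^2$ with two forests. The description logics of [KSVZ15, JLZ20] allow many reachability conditions but limit how the relations involved can be made to share edges. We know of no earlier decidability proof for $\mathrm C^2$ with three or more unrestricted forests, or for reachability combined with cardinalities of relations.

Several ingredients below are borrowed:

- Separating witness edges from other pairs, and colouring vertices to prevent parallel edges, follow [PH05].
- Exchanging the endpoints of similar edges to control cycles appears in [CW16, KSVZ15].
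- Our treatment of quadratic upper bounds is the argument of Givan et al. [GMWK02] for prequadratic inequalities.
- Our tubes are pieces of voltage-graph covers [GT87], and the choice of scale in Lemma 4.3 is a standard regularity argument.

The main new steps are Lemma 4.2 and the resulting Proposition 4.1.

### 1.2. Formal Preliminaries

We use many-sorted first-order logic, with $\approx$ for equality. Numerical variables range over $\mathbb N$. A *linear constraint* is an equation or non-strict inequality with integer coefficients. A *linear set* has the form $b+\mathbb Np_1+\dots+\mathbb Np_r$ for vectors over $\mathbb N$. A *semilinear set* is a finite union of linear sets. We use three standard facts.

- Semilinear sets are effectively closed under union, intersection with linear constraints, and affine maps with coefficients in $\mathbb N$ [GS66].
- A sequence of $r^2$ distinct numbers has a monotone subsequence of length $r$ [ES35].
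- One can decide whether a finite set of linear constraints is solvable over $\mathbb N$, and compute the supremum of any variable over its solutions. If the supremum is infinite, there is a vector $v$ over $\mathbb N$, positive in that variable, such that $u+v$ is a solution whenever $u$ is [Sch86].

## 2. A Theory of Finite Sets and Relations with Cardinality

The theory $\mathfrak T_R$ has four sorts. $\mathsf{Element}$ is a countably infinite set, $\mathsf{Set}$ consists of its finite subsets, $\mathsf{Rel}$ consists of the finite binary relations on it, and $\mathsf{Card}$ is $\mathbb N$. From $\mathfrak T_S$ we keep $\emptyset$, singletons, $\sqcup$, $\sqcap$, $\setminus$, membership, inclusion $\sqsubseteq$, $\mathsf{card}$ and linear arithmetic. Figure 1 lists the additions.

| Symbol | Meaning |
|---|---|
| $\sqcup,\ \sqcap,\ \setminus,\ \sqsubseteq,\ \mathsf{card}$ on relations | as for sets of pairs |
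| $\rho^{-1}$ | converse |
| $\mathsf{id}(s)$ | $\{(a,a):a\in s\}$ |
| $s\lhd\rho$ | $\{(a,b)\in\rho:a\in s\}$ |
| $s\times t$ | Cartesian product |
| $\mathsf{dom}(\rho)$ | domain |
| $\mathsf{reach}(\rho,s)$ | the elements with a $\rho$-path of length $\ge0$ into $s$ |
| $\mathsf{fun}(\rho)$ | the predicate "$\rho$ is a partial function" |

*Figure 1. The new symbols. Here $s,t$ are set terms and $\rho$ is a relation term.*

The range of $\rho$ is $\mathsf{ran}(\rho)=\mathsf{dom}(\rho^{-1})$, and the image of $s$ is $\mathsf{ran}(s\lhd\rho)$. Converse also gives injectivity and forward reachability. The containment $\rho\sqsubseteq s\times t$ can be written without a product, as $\mathsf{dom}(\rho)\sqsubseteq s$ and $\mathsf{ran}(\rho)\sqsubseteq t$.

**Example 2.1.** The constraints
$$\mathsf{dom}(R)\sqsubseteq S,\quad \mathsf{ran}(R)\sqsubseteq T,\quad \mathsf{card}(S)+\mathsf{card}(T)\le10,\quad \mathsf{card}(R)\ge26$$
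are unsatisfiable, because $|R|\le|S|\cdot|T|\le25$.

**Example 2.2.** Let $A,B$ be disjoint sets of size $n$, let $x\in A$, and let $F_1,F_2,F_3$ be bijections from $A$ to $B$. Require
$$\mathsf{reach}(F_i\sqcup F_j^{-1},\{x\})\approx A\sqcup B\qquad\text{for }(i,j)=(1,2),(2,3),(3,1).$$
This says that three permutations of $A$, whose product is the identity, are all $n$-cycles. Their signs force $n$ to be odd. For odd $n$, the shifts by $0,1,2$ modulo $n$ give a model. Any two of the three requirements can be met for every $n\ge1$. Thus reachability constraints interact with each other and with cardinality.

## 3. A Calculus for the Theory

Let $S,T,U$ be set variables, $R,Q,Q'$ relation variables, and $\star\in\{\sqcup,\sqcap,\setminus\}$. A constraint is *flat* if it is linear or has one of these forms:
$$S\approx T\star U,\qquad S\approx\mathsf{dom}(R),\qquad S\approx\mathsf{reach}(R,T),\qquad \mathsf{fun}(R),$$
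$$R\approx Q\star Q',\qquad R\approx Q^{-1},\qquad R\approx\mathsf{id}(S),\qquad R\approx S\lhd Q,\qquad R\approx S\times T,$$
$$c\approx\mathsf{card}(S),\qquad c\approx\mathsf{card}(R).$$

Every quantifier-free formula is equisatisfiable with a computable disjunction of conjunctions of flat constraints, obtained as follows.

1. Pass to disjunctive normal form and split arithmetic disequalities.
2. Express element equality and membership through singletons, and inclusion through intersection.
3. Replace $\neg\mathsf{fun}(\rho)$ by $\mathsf{dom}(\rho\sqcap R)\sqcap\mathsf{dom}(\rho\setminus R)\not\approx\emptyset$, with $R$ fresh.
4. Express a set disequality by giving the symmetric difference positive cardinality. For relations, use the domain of the symmetric difference.
5. Replace $\emptyset$ by $S\setminus S$ and each singleton $\{x\}$ by a set variable of cardinality 1. Name all subterms, and write an equation $u\approx v$ between set or relation variables as $u\approx v\sqcup v$.

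These steps introduce no products and no cardinalities of relations.

**Restriction 3.1.** Partition the relation variables into *groups* by the least equivalence that relates any two occurring in a common equation of sort $\mathsf{Rel}$. Call $R$ *measured* if some constraint $c\approx\mathsf{card}(R)$ is present. We require that no group contain both a measured variable and a variable $Q$ with a constraint $Q\approx S\times T$.

The restriction holds automatically in both cases of Theorem 1.1. From now on, fix a finite set $\mathcal C$ of flat constraints that satisfies it.

### 3.1. Set and relation reasoning

A *structure* interprets the set and relation variables of $\mathcal C$ over a finite domain. It is *legal* if it satisfies:

- all Boolean set equations and all equations of sort $\mathsf{Rel}$ in $\mathcal C$;
- $\mathsf{dom}(R)\subseteq S$, for each constraint $S\approx\mathsf{dom}(R)$;
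- $T\subseteq S$ and closure of $S$ under $R$-predecessors, for each constraint $S\approx\mathsf{reach}(R,T)$.

These are universal statements in two variables. Hence a structure is legal exactly when its induced substructures with at most two elements are legal.

A *class* is an isomorphism type of legal one-element structures. It records the sets containing the element and the relations having a loop there. A *link* is an isomorphism type of legal two-element structures. Each link lies *over* an unordered pair $\{\pi,\pi'\}$ of classes, possibly equal. Let $|R|_\lambda\in\{0,1,2\}$ be the number of non-loop $R$-pairs in the link $\lambda$. The link is *free* if $|R|_\lambda=0$ whenever $\mathsf{fun}(R)\in\mathcal C$.

The constraints of $\mathcal C$ involving $\mathsf{dom}$, $\mathsf{fun}$ or $\mathsf{reach}$ are its *demands*. Let $m$ be their number. A *skeleton* consists of a finite simple graph, a class for each vertex, a legal structure on each edge extending the classes of its ends, and a partial function $f_\delta$ on vertices for each demand $\delta$. We require:

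1. The edges are exactly the pairs $\{a,f_\delta(a)\}$. Moreover $f_\delta(a)\ne a$, and $(a,f_\delta(a))$ belongs to the relation named in $\delta$.
2. If $\delta$ is $S\approx\mathsf{dom}(R)$, then $f_\delta(a)$ is defined exactly when $a\in S$ and $(a,a)\notin R$.
3. If $\delta$ is $\mathsf{fun}(R)$ and $\{a,b\}$ is an edge with $(a,b)\in R$, then $f_\delta(a)=b$ and $(a,a)\notin R$.
4. If $\delta$ is $S\approx\mathsf{reach}(R,T)$, then $f_\delta$ has domain $S\setminus T$, takes values in $S$, and has no cycle.

### 3.2. Cardinality of sets and relations

The *census* of a skeleton lists the number $n_\pi$ of vertices of each class $\pi$ and the number $e_\lambda$ of edges of each link $\lambda$.

**Proposition 3.2.** *From $\mathcal C$ one can compute a finite list $\mathcal L$ of linear sets whose union is the set of censuses of skeletons.*

The proof occupies Sections 4.1 and 4.2.

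To obtain a model from a skeleton, we will put free links on its non-edges. A variable $g_\lambda$ counts the non-edges that receive $\lambda$. Let $\mathcal A_0$ consist of the linear constraints of $\mathcal C$, the equations $g_\lambda=0$ for non-free $\lambda$, and
$$c=\sum_{\pi\text{ in }S}n_\pi\qquad\text{for each }c\approx\mathsf{card}(S)\text{ in }\mathcal C,$$
$$c=\sum_{\pi\text{ with an }R\text{-loop}}n_\pi+\sum_\lambda|R|_\lambda\,(e_\lambda+g_\lambda)\qquad\text{for each }c\approx\mathsf{card}(R)\text{ in }\mathcal C.$$
For $L\in\mathcal L$, let $\mathcal A_L$ be $\mathcal A_0$ together with linear equations saying $(n,e)\in L$, using one fresh variable per period of $L$.

### 3.3. Interaction between the two kinds of cardinality

For a pair of classes $p=\{\pi,\pi'\}$, put $E_p=\sum_{\lambda\text{ over }p}(e_\lambda+g_\lambda)$. The *capacity equation* of $p$ is
$$E_p=n_\pi n_{\pi'}\quad\text{if }\pi\ne\pi',\qquad\qquad E_p=\binom{n_\pi}{2}\quad\text{if }\pi=\pi'.$$
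For $\pi\in p$ and $h\in\mathbb N$, let $\mathrm{Fix}(p,\pi,h)$ consist of $n_\pi=h$ and the capacity equation with $h$ substituted for $n_\pi$. Both constraints are linear.

A *state* is $\mathsf{start}$, $\mathsf{unsat}$, or $\langle\mathcal A,\mathcal P\rangle$, where $\mathcal A$ is a set of linear constraints and $\mathcal P$ is a set of *pending* pairs of classes. There are four rules.

- **Choose Census.** From $\mathsf{start}$, branch to $\langle\mathcal A_L,\text{all pairs}\rangle$ for each $L\in\mathcal L$.
- **Full Pair.** If $p\in\mathcal P$ and no free link lies over $p$, branch to $\langle\mathcal A\cup\mathrm{Fix}(p,\pi,h),\mathcal P\setminus\{p\}\rangle$ for each $\pi\in p$ and $h\le2m+1$.
- **Bounded Class.** If $\pi\in p\in\mathcal P$ and $n_\pi$ has a largest value $h_0$ over the solutions of $\mathcal A$, branch to $\langle\mathcal A\cup\mathrm{Fix}(p,\pi,h),\mathcal P\setminus\{p\}\rangle$ for each $h\le h_0$.
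- **Arithmetic Contradiction.** If $\mathcal A$ has no solution, derive $\mathsf{unsat}$.

**Example 3.3.** In Example 2.1, every class inside $S$ or $T$ has at most ten elements. Bounded Class therefore makes all capacity equations between these classes linear. They imply $\mathsf{card}(R)\le25$, and Arithmetic Contradiction closes every branch.

## 4. Calculus Correctness

A *derivation* grows a tree from $\mathsf{start}$ by applying rules to leaves. It is a *refutation* if it ends with every leaf equal to $\mathsf{unsat}$. A state is *saturated* if no rule applies to it. We first prove the combinatorial result behind Proposition 3.2, and then termination, completeness and soundness.

### 4.1. Acyclic networks

A *kit* has finitely many *colours*, finitely many node *types*, and $k\ge1$ *tracks*. Each type has a finite set of *ports* with pairwise distinct colours. Each port is a *tail* or a *head*.

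Track $j$ uses some of the colours, each in a fixed direction: either tail to head or head to tail. A port of such a colour is accordingly a *$j$-exit* or a *$j$-entry*. Every type has at most one $j$-exit for each $j$. Different tracks may use the same colour, even in opposite directions.

A *network* is a finite set of typed nodes with a partial matching of tail ports to head ports of the same colour. Matched pairs are *edges*, and unmatched ports are *open*. The edges used by track $j$, directed as prescribed, are the *$j$-arcs*. A network is *closed* if it has no open ports, and *acyclic* if no track has a directed cycle. Its *census* counts the nodes of each type. A *copy* of one network in another is an injection preserving types and edges.

**Proposition 4.1.** *The censuses of the closed acyclic networks of a kit form a semilinear set, computable from the kit.*

We will show that every large closed acyclic network can be rewired to contain a periodic piece, which can then be shortened or lengthened. Let $\Delta$ bound the number of ports of a type.

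**Marks.** A *marked colour* is a colour with a mark, *heavy* or *light*, for each track that uses it. A *marked type* is a type with marks added to the colours of its ports, subject to one condition: if it has a heavy $j$-entry, then its $j$-exit, if any, is heavy. Marked types form a kit, whose networks we call *marked*. Each cycle of a track in a marked network is entirely heavy or entirely light.

A node or marked type is *$j$-regular* if it has either no heavy $j$-port, or exactly one heavy $j$-entry and one heavy $j$-exit. It is *regular* if it is $j$-regular for all $j$. A *$j$-corridor* is a path of heavy $j$-arcs whose inner nodes are $j$-regular.

**Lemma 4.2 (Assembly).** *Let $X$ be an acyclic marked network with regular nodes. One can compute a number $\nu(X)$ with the following property.*

*Let $M$ be a closed acyclic marked network. For each node $x$ of $X$, let $U_x$ be a set of at least $\nu(X)$ nodes of $M$ with the marked type of $x$. Suppose these sets are disjoint, call their members* selected, *and assume:*

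- *(a) no edge, and no nonempty light path of any track, joins two selected nodes;*
- *(b) if $x$ has heavy $j$-ports, then $U_x$ consists of inner nodes of a single $j$-corridor.*

*Then the edges incident with selected nodes can be rematched so that the result is closed, acyclic, and contains a copy of $X$ on selected nodes.*

*Proof.* We build many copies of $X$ one edge at a time, abandoning some at each step. Abandoned nodes still count as selected.

*Invariant.* Let $Y$ consist of all nodes of $X$ and the edges built so far. We maintain a family of disjoint *active* copies of $Y$ such that:

- **(I1)** The current network is closed and has no heavy cycle.
- **(I2)** The edges between selected nodes form disjoint copies of subnetworks of $X$. In an active copy, every port that is open in $Y$ is matched to an unselected node.
- **(I3)** For each maximal heavy $j$-path $\alpha$ of $Y$, there is a $j$-corridor $Z_\alpha$ containing all active copies of $\alpha$ among its inner nodes. For fixed $j$, these corridors are arc-disjoint.

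In (I3), a single node whose heavy $j$-ports are both open counts as a path.

*Initialization.* Two disjoint sets of $2r$ nodes on a path have subsets of size $r$ that lie in disjoint subpaths. Indeed, scan the path until one set has supplied $r$ nodes, and take the other subset from the remainder.

Apply this to each pair $U_x,U_y$ and each track in which they share a maximal corridor. This takes at most $k|X|^2$ halvings, where $|X|$ is the number of nodes. Group the surviving nodes into copies of the edgeless network $Y$. Let $Z_x$ run from the arc entering the first survivor of $U_x$ to the arc leaving the last. By (a), these corridors are arc-disjoint and (I2) holds.

*Adding an edge.* Suppose the next edge of $X$ has marked colour $\gamma$ and joins a tail port $u$ to a head port $h$. In active copy $i$, these ports currently lie on edges
$$(u_i,w_i)\qquad\text{and}\qquad(t_i,h_i),$$
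where $w_i$ and $t_i$ are ports of unselected nodes.

Consider a track $j$ in which $\gamma$ is heavy. Read its corridors in the direction in which $\gamma$ runs from tail to head. Then $u$ ends a maximal heavy path $\alpha$ of $Y$, and $h$ begins one, $\alpha'$. Since $X$ is acyclic, $\alpha\ne\alpha'$. The edges $(u_i,w_i)$ lie on $Z_\alpha$, and the edges $(t_i,h_i)$ lie on $Z_{\alpha'}$.

Apply the Erdős–Szekeres theorem once for each such track. From $(5r)^{2^k}$ active copies we obtain $5r$ whose edges $(t_i,h_i)$ occur in increasing or decreasing order on every relevant $Z_{\alpha'}$. Divide them into $r$ consecutive batches of five.

In one batch, numbered $1,\dots,5$, replace the six edges $(u_3,w_3),(t_1,h_1),\dots,(t_5,h_5)$ by
$$(u_3,h_3),\quad(t_1,h_4),\quad(t_2,w_3),\quad(t_3,h_5),\quad(t_4,h_1),\quad(t_5,h_2).\tag{1}$$

Write $\leadsto$ for an unchanged piece of $Z_{\alpha'}$ between consecutive edges of the batch. If the order is increasing, the four pieces are $h_i\leadsto t_{i+1}$, and (1) produces the paths
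$$t_1\to h_4\leadsto t_5\to h_2\leadsto t_3\to h_5,\qquad u_3\to h_3\leadsto t_4\to h_1\leadsto t_2\to w_3.$$
If the order is decreasing, the pieces are $h_{i+1}\leadsto t_i$, and (1) produces
$$t_5\to h_2\leadsto t_1\to h_4\leadsto t_3\to h_5\leadsto t_4\to h_1,\qquad u_3\to h_3\leadsto t_2\to w_3.$$

In both cases all four pieces are used. So $Z_\alpha$ and $Z_{\alpha'}$ keep their respective endpoints, and some inner nodes move from the second to the first. Inner nodes have no other heavy $j$-arcs. A new heavy cycle would therefore traverse whole corridors, and substituting the old corridors would give a closed walk in the old network. Hence (I1) is preserved.

The parts of $Z_{\alpha'}$ spanned by the other batches are unchanged, so we can apply (1) to every batch in turn. Keep only the third copy of each batch active.

The piece starting at $h_3$ contains the whole third copy of $\alpha'$, since edges between selected nodes were not cut. Thus the enlarged $Z_\alpha$ serves as the corridor of the joined path $\alpha\alpha'$. The other corridors of track $j$ are unchanged. So are the heavy arcs of tracks in which $\gamma$ is not heavy. This proves (I3). The only edge in (1) between selected nodes is $(u_3,h_3)$, which proves (I2).

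Working backwards from one final copy gives a computable $\nu(X)$.

*Light cycles.* Call a port *touched* if it belongs to a selected node or was matched in $M$ to a port of one. We have only rematched touched ports among themselves.

Suppose the final network has a light cycle. It uses a new edge, because $M$ is acyclic. It also has an unselected node, by (I2) and the acyclicity of $X$. It therefore enters some unselected node through a touched port.

Follow the cycle from there until it first leaves a node through a touched port. This part uses only original edges and unselected nodes. In $M$, its entry port was fed by a light arc from a selected node, and its exit port led by a light arc to a selected node. This contradicts (a) or the acyclicity of $M$. ∎

**Tubes.** Let $\mathcal T$ be the set of regular marked types. The *imbalance* of a vector indexed by marked types lists, for each marked colour, the number of tails minus the number of heads. For each $\mathcal U\subseteq\mathcal T$ that supports a nonzero vector $z\in\mathbb N^{\mathcal T}$ of imbalance zero, fix one such $z$. This can be done by linear programming.

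For each fixed $z$, form any closed marked network $Z$ with census $z$, and number its edges $1,\dots,E$. Define $X_\ell$ on the nodes $(v,i)$, where $v$ is a node of $Z$ and $1\le i\le\ell$. If edge number $r$ joins a tail at $v$ to a head at $v'$, join the corresponding ports of $(v,i)$ and $(v',i+2^r)$ whenever both nodes exist.

The network $X_\ell$ is acyclic. A cycle would project to a closed walk in a track of $Z$. Since nodes have at most one exit, that walk repeats a simple cycle. The change of level around a simple cycle is a signed sum of distinct powers of two, which is not zero.

For $\ell\ge2^E$, the open ports of $X_\ell$ are, for each $r$, the heads of edge $r$ in the first $2^r$ levels and its tails in the last $2^r$ levels. We can thus name them independently of $\ell$. The *behaviour* of $X_\ell$ records, for each track, which open entries lead to which open exits.

There are finitely many behaviours, and that of $X_\ell$ determines that of $X_{\ell+1}$. So we can compute $\ell\ge2^E$ and $P\ge1$ such that all $X_{\ell+iP}$, $i\ge0$, have the same behaviour. Call $X_\ell$ the *short tube* of $z$, $X_{\ell+P}$ its *long tube*, and $Pz$ its *period*. We erase the marks when using these in the original kit.

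Replacing a copy of one $X_{\ell+iP}$ by another keeps a closed acyclic network closed and acyclic. A new cycle cannot use only edges of the new tube. Replacing each of its passages through that tube by a passage through the old one would give a closed walk in the old network.

**Lemma 4.3.** *For each $s$ one can compute $B(s)$ with the following property. Let $M$ be a closed acyclic network with more than $B(s)$ nodes, and let $F$ be a set of at most $s$ nodes. Then $M$ can be rematched, keeping all edges within $F$, into a closed acyclic network that contains a long tube disjoint from $F$.*

*Proof.* Let $N$ be the number of nodes of $M$.

*Constants.* Suppose a nonempty $\mathcal U\subseteq\mathcal T$ has no fixed vector. Then the minimum $\ell_1$-norm of the imbalance of a probability vector on $\mathcal U$ is a positive computable rational. Let $c$ be the minimum of these numbers and 1, and put $\theta=c/(2\Delta+2)$. For any marking of $M$ we have:

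$(*)$ If $W$ is a set of at least $(1-\theta)N$ regular nodes, the marked types occurring in $W$ support one of the fixed vectors.

Indeed, $M$ is closed, so the imbalance of $W$ has norm at most $\Delta\theta N<c(1-\theta)N$.

Let $\nu\ge1$ bound $\nu(X)$, and let $q\ge1$ bound $\nu|X|$, for all long tubes $X$. Put
$$\beta(a)=\frac{\theta}{2|\mathcal T|(3a)^k},\qquad a_0=1,\qquad a_{i+1}=a_i+\left\lceil\frac{4kq^2}{\beta(a_i)}\right\rceil,\qquad I=\left\lceil\frac{4k}{\theta}\right\rceil,$$
$$B(s)=\left\lceil\max\left\{\frac{4(s+3ka_I)}{\theta},\ \frac{4(1+\Delta+k)q^2}{\beta(a_I)}\right\}\right\rceil.$$

*Marking.* The *$j$-orbit* of a node is the set of nodes on the maximal $j$-path starting there. Choose $j$-orbits greedily, each covering as many new nodes as possible. Let $O_j(a)$ be the union of the first $a$. The gains do not increase, so every $j$-orbit has at most $N/a$ nodes outside $O_j(a)$.

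By pigeonhole there is $i<I$ such that, with $a=a_i$ and $b=a_{i+1}$,
$$\sum_j|O_j(b)\setminus O_j(a)|\le kN/I\le\theta N/4.$$
Mark a $j$-arc heavy exactly when it leaves a node of $O_j(a)$. This is a valid marking because $O_j(a)$ is closed under $j$-successors.

The heavy $j$-arcs form a union of $a$ orbits. They have at most $a$ sources, $a$ sinks and $a$ merging nodes. Hence at most $3a$ nodes are not $j$-regular. Each maximal $j$-corridor starts with the unique $j$-exit of such a node, so there are at most $3a$ of these corridors.

*Discarding nodes.* Discard $F$, the irregular nodes, and all sets $O_j(b)\setminus O_j(a)$. This removes at most $\theta N/2$ nodes. Next discard the nodes of every marked type that has fewer than $\theta N/(2|\mathcal T|)$ nodes left. At least $(1-\theta)N$ nodes remain.

By $(*)$, some long tube $X$ uses only remaining marked types. For each of its types $\tau$, pigeonhole gives a set $W_\tau$ of at least $\beta(a)N$ remaining nodes of type $\tau$ that lie inside a single corridor in each track where $\tau$ has heavy ports.

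*Selecting nodes.* From any node, light $j$-paths reach at most $N/b+1$ remaining nodes. Such a node either lies on the orbit outside $O_j(b)$, or is the first node of the orbit in $O_j(a)$.

For each node $x$ of $X$, draw $\nu$ nodes independently and uniformly from the corresponding $W_\tau$. For an ordered pair of draws, the probability that the second equals the first, is adjacent to it, or is reached from it by a light path is at most
$$\frac{1+\Delta+k+kN/b}{\beta(a)N}\le\frac1{2q^2}.$$
There are at most $q^2$ such pairs, so some outcome avoids all these events. It satisfies the hypotheses of Lemma 4.2. Apply that lemma and erase the marks. No node of $F$ is selected, so edges within $F$ are unchanged. ∎

*Proof of Proposition 4.1.* Let $s$ be the total size of all short tubes. A *core* is a closed acyclic network with at most $B(s)$ nodes, together with a collection of disjoint copies of short tubes in it. Assign to a core the linear set whose base is its census and whose periods are those of its tubes. There are finitely many cores, and we can list them. By lengthening tubes, every vector in these linear sets is the census of a closed acyclic network.

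Conversely, start with any closed acyclic network and an empty collection. While the network has more than $B(s)$ nodes, apply Lemma 4.3 with $F$ the union of the collection. Replace the resulting long tube by its short tube. Add that short tube to the collection unless its vector $z$ is already represented.

The collection stays intact and has at most $s$ nodes. Each step subtracts from the census the period of a member of the collection. The process therefore ends at a core whose linear set contains the original census. ∎

### 4.2. Termination

We now encode skeletons as networks. A vertex $a$ *uses* the demand $\delta$ on the edge $\{a,b\}$ if $f_\delta(a)=b$. It *owns* the edge if it uses some demand on it. Each vertex owns at most $m$ edges. The *label* of an edge, read from one end to the other, consists of its two-element structure and the demands used by each end.

The definition of a skeleton amounts to three conditions.

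- **(E)** Every label belongs to a computable finite set of permitted labels and agrees with the classes of its ends. We exclude labels on which both ends use the same reachability demand.
- **(V)** Each vertex uses each demand the right number of times: exactly once or never, according to its class, for domain and reachability demands, and at most once for functionality demands.
- **(A)** The functions of the reachability demands are acyclic.

**Lemma 4.4.** *Every skeleton has the same census as one with a set $H$ of* hubs, *at most $m+1$ from each class, such that every vertex outside $H$ has degree at most $\Delta=m+(m+1)(2m+1)$.*

*Proof.* Put $m+1$ vertices of each class into $H$, or the whole class if it is smaller. Suppose $b\notin H$ has degree above $\Delta$, and let $H_b$ be the $m+1$ hubs of its class. Exclude a neighbour $a$ of $b$ if:

- $b$ owns the edge to $a$;
- $a\in H_b$, or a member of $H_b$ owns an edge to $a$; or
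- for some reachability demand $\delta$ with $f_\delta(a)=b$, the $f_\delta$-path from a member of $H_b$ passes through $a$.

These cases exclude at most $m$, $(m+1)^2$ and $m(m+1)$ neighbours respectively. The last bound holds because each path enters $b$ at most once. So some neighbour $a$ is not excluded.

Choose $b'\in H_b$ to which $a$ owns no edge. Then $a$ and $b'$ are distinct and non-adjacent. Replace $\{a,b\}$ by $\{a,b'\}$ with the same label. This preserves (E), (V) and the census. A new cycle would contain an old $f_\delta$-path from $b'$ to $a$, which was excluded.

The total degree outside $H$ has decreased. Repeating the step proves the lemma. ∎

*Proof of Proposition 3.2.* Take a skeleton as in Lemma 4.4. *Decorate* each vertex with its class and two further pieces of information.

The first is a *shade*. Each hub has a private shade. The other vertices receive one of $\Delta^2+1$ ordered shades, so that distinct vertices at distance at most two in the graph without hubs have different shades. Greedy colouring achieves this.

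The second is a *height* $r_\delta(a)\in\{0,\dots,|H|\}$ for each reachability demand $\delta$. It is the number of hubs on the maximal $f_\delta$-path starting at $a$. Thus
$$f_\delta(a)=b\quad\Longrightarrow\quad r_\delta(a)=r_\delta(b)+[a\in H],\tag{2}$$
where $[a\in H]$ is 1 for hubs and 0 otherwise.

A *frame* is a decorated, labelled simple graph on the hubs satisfying (E) and (2). There are finitely many frames. For each one we define a kit.

- A type consists of a non-hub decoration and a list of at most $\Delta$ neighbour decorations, each with an edge label. The type must satisfy (E), (V) and (2). Its own shade and the listed shades must be pairwise distinct. A listed hub must have its decoration from the frame.
- There is one port for each listed non-hub neighbour. Its colour records both decorations and the label, read from the lower shade to the higher. The end with the lower shade is the tail.
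- The tracks are the reachability demands, directed as the labels specify. If there are none, add an unused track.

The non-hub part of our skeleton is a closed acyclic network of the kit for its frame.

Conversely, attach any closed acyclic network of this kit to the frame, as its types prescribe. The shades exclude loops and parallel edges. Condition (E) holds everywhere, and (V) holds at non-hubs. By (2), no cycle of a reachability demand contains a hub, so (A) holds. The result is therefore a skeleton exactly when (V) holds at the hubs.

That last condition is a finite set of linear constraints on the census of the network. The census of the skeleton is an affine function of the census of the network. Proposition 4.1, the closure properties of semilinear sets and a union over frames finish the proof. ∎

**Proposition 4.5 (Termination).** *The rules are effective, and every derivation is finite.*

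*Proof.* Proposition 3.2 computes $\mathcal L$. The other premises are decided by integer linear programming. Every rule has finitely many conclusions. After Choose Census, each step closes its branch or removes a pending pair. ∎

### 4.3. Completeness

Call a free link *silent* if $|R|_\lambda=0$ for every measured $R$. The next lemma is the only use of Restriction 3.1.

**Lemma 4.6.** *If a free link lies over a pair $p$, then so does a silent one.*

*Proof.* Delete the non-loop pairs of every relation whose group contains no product. The equations in those groups involve only Boolean operations, converse, identity and restriction, so they remain true. The other conditions of legality survive the deletion, and the classes are unchanged. By Restriction 3.1, every measured relation is among those affected. ∎

**Proposition 4.7 (Completeness).** *If $\mathcal C$ is unsatisfiable, every derivation extends to a refutation.*

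*Proof.* By termination, it suffices to construct a model from a saturated leaf $\langle\mathcal A,\mathcal P\rangle$. Saturation gives a solution $u$ of $\mathcal A$. It also ensures that every pending pair has a free link, and that the sizes of its classes are unbounded over the solutions of $\mathcal A$.

For each of those sizes, take a vector as in the third fact of Section 1.2, and let $v$ be their sum. Then $u+tv$ solves $\mathcal A$ for every $t\in\mathbb N$. For a pending pair $p$, the value $E_p$ grows at most linearly in $t$, while the right side of its capacity equation grows quadratically. Choose $t$ so large that $E_p$ is at most that right side for every pending pair. The other pairs satisfy their capacity equations exactly.

By Proposition 3.2, some skeleton has the resulting census $(n,e)$. Over each pair of classes it has enough non-edges to assign each free link $\lambda$ to $g_\lambda$ of them. Any non-edges left over belong to pending pairs. Give them silent links, using Lemma 4.6.

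The resulting structure is legal, and we check the demands.

- For $S\approx\mathsf{dom}(R)$, legality gives one inclusion. Loops and $f_\delta$ give the other.
- For $\mathsf{fun}(R)$, free links add no non-loop $R$-pair. Condition 3 of a skeleton then gives functionality.
- For $S\approx\mathsf{reach}(R,T)$, legality gives $\mathsf{reach}(R,T)\subseteq S$. From any element of $S$, the acyclic function $f_\delta$ follows an $R$-path inside $S$ that can stop only in $T$.

Silent links contribute nothing to measured relations. Hence $\mathcal A_0$ ensures that all cardinality and arithmetic constraints hold. Embedding the finite domain into $\mathsf{Element}$ gives a model of $\mathcal C$. ∎

### 4.4. Soundness

**Proposition 4.8 (Soundness).** *If $\mathcal C$ has a refutation, it is unsatisfiable.*

*Proof.* Suppose $\mathcal C$ has a model. Restrict it to the finitely many elements occurring in its sets and relations. Define a skeleton by choosing $f_\delta(a)$ as follows:

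- for a domain demand, any $R$-successor, where one is required;
- for a functionality demand, the $R$-successor of $a$, if it exists and differs from $a$;
- for a reachability demand and $a\in S\setminus T$, the next element on a shortest $R$-path to $T$.

Every non-edge carries a free link. Counting vertices, edges and non-edges gives a solution of some $\mathcal A_L$ that also satisfies every capacity equation.

We claim that whenever this assignment solves the constraints of a state, it solves those of some conclusion of any rule applied there. This is clear for Bounded Class, and Arithmetic Contradiction cannot apply.

For Full Pair, every pair of elements over $p$ is an edge and is owned by one of its ends. Thus $n_\pi n_{\pi'}\le m(n_\pi+n_{\pi'})$ for distinct classes, and $\binom{n_\pi}2\le mn_\pi$ for equal classes. In either case one of the sizes is at most $2m+1$, which proves the claim.

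So every derivation has a leaf other than $\mathsf{unsat}$. ∎

Propositions 4.5, 4.7 and 4.8 prove Theorem 1.1.

## 5. Evaluation

The bounds of Section 4.1 are far too large for direct implementation, and we report no experiments. We instead assess what the theory can express and how far it can be extended.

### 5.1. Expressive power

**Corollary 5.1.** *Finite satisfiability is decidable for $\mathrm C^2$ over unary and binary predicates, when any number of binary predicates are required to be parent relations of forests or successor relations of linear orders. Linear constraints on the sizes of unary predicates may be added. The orders themselves are not in the signature.*

*Proof.* Let a nonempty set variable $D$ denote the domain, and constrain all predicates to lie in $D$ or $D\times D$. Translate each formula $\varphi(x,y)$ into a term for the pairs satisfying it.

The atoms $R(x,y)$, $x=y$, $S(x)$ and $R(x,x)$ become $R$, $\mathsf{id}(D)$, $S\times D$ and $\mathsf{dom}(R\sqcap\mathsf{id}(D))\times D$. Exchanging the variables corresponds to converse. Connectives become Boolean operations within $D\times D$.

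For $\exists^{\ge c}y\,\varphi$ with $c\ge1$, let $\rho_1$ translate $\varphi$. For $1\le i<c$, introduce a fresh $F_i$ with
$$\mathsf{fun}(F_i),\qquad F_i\sqsubseteq\rho_i,\qquad\mathsf{dom}(F_i)\approx\mathsf{dom}(\rho_i),$$
and put $\rho_{i+1}=\rho_i\setminus F_i$. Such an $F_i$ always exists, and it removes exactly one successor from each element that has one. So $\mathsf{dom}(\rho_c)\times D$ translates the quantified formula. A sentence holds when its translation equals $D\times D$.

A relation $P$ is the parent relation of a forest exactly when $\mathsf{fun}(P)$ and $D\approx\mathsf{reach}(P,D\setminus\mathsf{dom}(P))$. It is a successor relation exactly when, in addition, $\mathsf{fun}(P^{-1})$ and $\mathsf{card}(D\setminus\mathsf{dom}(P))=1$.

No relation is measured, so Theorem 1.1(2) applies. ∎

### 5.2. Limits

The following reductions are standard. We include them to explain the choice of language.

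**Proposition 5.2.** *Satisfiability becomes undecidable after any one of these changes:*

1. *dropping Restriction 3.1;*
2. *adding composition of relations;*
3. *adding transitive closure $\rho^+$ as a relation-valued operator.*

*Proof.* (1) The equation $\mathsf{card}(S\times T)=\mathsf{card}(S)\cdot\mathsf{card}(T)$ defines multiplication. Solvability of polynomial equations over $\mathbb N$ is undecidable [Mat93].

(2) It is undecidable whether a finite set of Wang tiles has a doubly periodic tiling [GK72]. Partition a nonempty set $D$ by tile, and require bijections $H,V$ of $D$ that commute. Express the matching rules through images under $H$ and $V$. A doubly periodic tiling gives a model on a torus. Conversely, in a finite model $H$ and $V$ have finite order. So for any $a\in D$, placing the tile of $H^iV^j(a)$ at $(i,j)$ gives a doubly periodic tiling.

(3) In the same reduction, also partition $D$ into four sets $D_{ij}$ with $i,j\in\mathbb Z_2$. Require $H$ to change only $i$ and $V$ to change only $j$. Doubling the periods shows that this preserves satisfiability. Each of the two compositions is now a union of four compositions of some $R\subseteq A\times B$ with some $Q\subseteq B\times C$, where $A,B,C$ are pairwise disjoint. Such a composition equals $(R\sqcup Q)^+\setminus(R\sqcup Q)$. ∎

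## 6. Conclusion

We have extended terminating, sound and complete reasoning about finite sets with cardinality to binary relations, with cardinalities of relations and any number of reachability terms, subject to Restriction 3.1 on products. The calculus needs only linear integer arithmetic, although the attainable cardinalities need not form a semilinear set.We have not determined the complexity of the problem. Other questions left open are how to generate cores lazily inside an SMT solver, and whether reachability can be generalized to regular path expressions, where one path may cross the same edge in several automaton states.
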